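# ON THE LENGTH OF THE PATH GENERATED BY THE AUXILIARY PROBLEM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Mastroeni's hypotheses for strongly monotone equilibrium problems in a Banach space, the auxiliary problem algorithm is shown to generate a path of finite length, provided that the auxiliary function is differentiable and strongly convex on an open convex set containing the feasible set. For a variational inequality in a Hilbert space, with monotonicity modulus $a$ and Lipschitz constant $L>a$, the length remaining after $T$ steps is then $O(T^{-\frac1\pi\arcsin(a/L)})$. In infinite dimension this exponent is optimal, and the distances to the solution need not be summable.

## 1 Introduction

Let $K$ be a closed convex subset of a Banach space $X$ and let $f:K\times K\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem

$$\text{find } y^*\in K\ \text{ s.t. } f(x,y^*)\ge0,\quad\forall x\in K. \tag{EP}$$

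The main example is the generalized variational inequality (GVI), where

$$f(x,y)=\langle F(y),x-y\rangle+\phi(x)-\phi(y),$$

with $F:K\to X^*$ and $\phi:K\to\mathbb R$ convex and l.s.c.

Given an auxiliary function $G$, put $D(x,y):=G(x)-G(y)-\langle G'(y),x-y\rangle$. Mastroeni [7], extending a method of Cohen [4], studied the following scheme.

**Algorithm 1.1.**

(i) Choose $y^0\in K$;

(ii) for $k=0,1,\dots$, let $y^{k+1}$ minimize $\epsilon f(\cdot,y^k)+D(\cdot,y^k)$ over $K$;

(iii) stop as soon as $\|y^{k+1}-y^k\|<\mu$.

We write $\{y^k\}$ for the infinite sequence obtained by ignoring the test (iii). Throughout we suppose that EP has a solution $y^*$ and that, as in [7]:

- **(A1)** $f(\cdot,y)$ is convex and l.s.c., and $f(x,y)+f(y,x)\le-a\|x-y\|^2$ on $K$;
- **(A2)** $f(x,y)+f(y,z)\ge f(x,z)-\alpha\|x-y\|^2-\beta\|y-z\|^2$ on $K$, with $\alpha>0$ and $0<\beta<a$;
- **(A3)** $G$ is Gateaux differentiable and strongly convex on $K$ with modulus $b$, and $0<\epsilon\le b/(2\alpha)$.

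The proof in [7] shows that $\sum\|y^k-y^*\|^2<\infty$, so the steps are square summable. We ask whether they are summable. In other words, is the path of finite length, and how soon is the test (iii) met?

The difficulty is that (A3) gives no modulus of continuity for $G'$. For a quadratic $G$ the convergence is linear [8] and the length is obviously finite. The closest result for more general $G$ is due to Azizian, Iutzeler, Malick and Mertikopoulos [2]. For finite-dimensional variational inequalities and small steps, they show that $D(y^*,y)=O(\|y-y^*\|^p)$, with $0<p<2$, implies $D(y^*,y^k)=O(k^{-p/(2-p)})$. This yields finite length if $p>1$. A locally bounded $G'$ only gives $p=1$, hence a bound $O(\log T)$ for the length of the first $T$ steps and $O(1/\mu)$ for the stopping time. The finite length theorems based on the Kurdyka–Łojasiewicz inequality [1] or on self-contractedness [5] concern descent methods in finite dimension, and do not apply here.

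In Section 2 we compare the iterates with their moving averages. In Section 3 we deduce that the length is finite, under two further conditions which hold whenever $G$ is differentiable and strongly convex on an open convex set containing $K$. Section 4 treats GVI in a Hilbert space, with $F$ Lipschitz continuous with constant $L>a$. There the rate is governed by

$$\gamma:=\frac2\pi\arcsin\frac aL .$$

If $G'$ is bounded near $y^*$, the length remaining after $T$ steps is $O(T^{-\gamma/2})$ and the algorithm stops within $O(\mu^{-2/(2+\gamma)})$ iterations. A single linear problem in $\ell^2$ shows that both exponents are optimal. In that example $\sum\|y^k-y^*\|=\infty$, so finite length cannot be obtained by summing a bound on the error.

Several tools are borrowed. Moving reference points were used by Zamani and Glineur [12] for subgradient methods. Section 3 combines Pisier's square function estimate [10] with Widman's hole-filling device [11]. The Fourier argument of Section 4 is in the spirit of Zames and Falb [13]. The example follows a screw line in the sense of von Neumann and Schoenberg [9], and fits an auxiliary function to it by interpolation, as is done in [6].

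We use the following notation. On $\ell^2(\mathbb Z;X)$, whose norm is also written $\|\cdot\|$, let $(Sw)_k:=w_{k-1}$ and $\Delta_l:=\mathrm{Id}-S^l$. For $\sigma\ge1$ let

$$J_\sigma:=(\mathrm{Id}+\sigma\Delta_1)^{-1}=\sum_{m\ge0}\frac{\sigma^m}{(1+\sigma)^{m+1}}\,S^m .$$

The coefficients of $J_\sigma$ form a decreasing probability distribution with mean $\sigma$. We put $\Lambda:=D(y^*,y^0)$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $a,b,\alpha,\beta,\epsilon,L$ and on the parameters $\theta,\tau$ introduced below. A constant $C_\sigma$ may also depend on $\sigma$.

## 2 The averaged iterates

We first record the basic estimate of [7], with an arbitrary point in place of the solution.

**Lemma 2.1** *For all $x\in K$ and $k\ge0$,*

$$\epsilon[f(y^{k+1},y^k)-f(x,y^k)]\le D(x,y^k)-D(x,y^{k+1})-D(y^{k+1},y^k), \tag{1}$$

$$\epsilon f(y^{k+1},x)+\epsilon(a-\beta)\|y^k-x\|^2\le D(x,y^k)-D(x,y^{k+1}). \tag{2}$$

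**Proof.** Compare the minimizer $y^{k+1}$ with $y^{k+1}+t(x-y^{k+1})$, use the convexity of $f(\cdot,y^k)$ and let $t\downarrow0$. This bounds the left side of (1) by $\langle G'(y^{k+1})-G'(y^k),x-y^{k+1}\rangle$, which equals the right side.

By (A1) and (A2),

$$f(y^{k+1},y^k)-f(x,y^k)\ge f(y^{k+1},x)+(a-\beta)\|y^k-x\|^2-\alpha\|y^{k+1}-y^k\|^2 .$$

Since $D(y^{k+1},y^k)\ge\epsilon\alpha\|y^{k+1}-y^k\|^2$, (2) follows. □

In all the proofs we translate so that $y^*=0$, and we put $h(x):=f(x,0)$. This function is convex and nonnegative, and $h(0)=0$. Define $\mathbf y=(y_k)_{k\in\mathbb Z}$ by $y_k=y^k$ for $k\ge1$ and $y_k=0$ for $k\le0$. Summing (2) with $x=0$ gives

$$\|\mathbf y\|^2+\sum_kh(y_k)\le C\Lambda. \tag{3}$$

To isolate the tail of the sequence, fix an integer $T\ge1$ and $\theta\in(0,1)$, and set

$$\chi_k:=\min\{1,\max\{k,0\}/T\},\qquad Y:=\chi\mathbf y,\qquad E:=\Lambda T^{-\theta}.$$

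The errors caused by the cutoff will be estimated by means of

$$|\chi_{k+m}-\chi_k|\le\min\{1,|m|/T\}\le(|m|/T)^\theta. \tag{4}$$

The next result controls the fast oscillations of $Y$ by the increments of its moving average.

**Proposition 2.1** *Let $\sigma\ge1$, $Z:=J_\sigma Y$ and $C_0:=(\alpha+\beta)/(a-\beta)$. Then*

$$\|Y-Z\|^2\le C_0\,\sigma\sum_{j\ge0}2^{-j}\|\Delta_{2^j}Z\|^2+C\sigma^2E. \tag{5}$$

**Proof.** Let $z:=J_\sigma\mathbf y$. Then $z_k\in K$, $z_0=0$ and $(1+\sigma)z_{k+1}=\sigma z_k+y_{k+1}$. By convexity, (3) also holds for $z$. For $x,w\in K$, (A2) and (A1) give

$$h(x)-h(w)-\alpha\|x-w\|^2-\beta\|w\|^2\le f(x,w)\le-f(w,x).$$

Hence $|f(x,w)|\le h(x)+h(w)+C(\|x\|^2+\|w\|^2)$, and so

$$\sum_k|f(z_{k+l},z_k)|\le C\Lambda,\quad\forall l\ge1. \tag{6}$$

Put $D_k:=D(z_k,y^k)$, so that $D_0=\Lambda$. Convexity in the first argument yields

$$D(z_k,y^{k+1})\ge(1+\sigma^{-1})D_{k+1},\qquad f(y^{k+1},z_k)\ge(1+\sigma)f(z_{k+1},z_k).$$

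Therefore (2) with $x=z_k$ implies

$$\epsilon(1+\sigma)f(z_{k+1},z_k)+\epsilon(a-\beta)\|y^k-z_k\|^2\le D_k-(1+\sigma^{-1})D_{k+1}. \tag{7}$$

Summing (7) and using (6), we find $\sum_kD_k\le C\sigma^2\Lambda$. It follows that $\sum_k\chi_k^2(D_k-D_{k+1})\le C\sigma^2\Lambda/T$. Now sum (7) with the weights $\chi_k^2$. Writing $\Phi(l):=\sum_k\chi_k^2f(z_{k+l},z_k)$, we obtain

$$(a-\beta)\|Y-\chi z\|^2\le-(1+\sigma)\Phi(1)+C\sigma^2E. \tag{8}$$

Next apply (A2) to the triple $z_{k+2l},z_{k+l},z_k$, multiply by $\chi_k^2$ and sum over $k$. By (3), (4) and (6), shifting the weights by $l$ or $2l$ costs at most $Cl^\theta E$. Thus

$$2\Phi(l)\ge\Phi(2l)-(\alpha+\beta)\|\chi\Delta_lz\|^2-Cl^\theta E .$$

Since $\Phi$ is bounded and $\theta<1$, iteration over $l=1,2,4,\dots$ gives

$$-\Phi(1)\le\frac{\alpha+\beta}2\sum_{j\ge0}2^{-j}\|\chi\Delta_{2^j}z\|^2+CE. \tag{9}$$

Finally, (4) and Jensen's inequality show that

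$$\|\chi S^lz-S^lZ\|\le((\sigma+l)/T)^\theta\|\mathbf y\|,\quad\forall l\ge0 .$$

All the sequences involved have norm at most $C\sqrt\Lambda$. Hence $\|Y-\chi z\|^2$ differs from $\|Y-Z\|^2$ by at most $C\sigma^\theta E$, and $\|\chi\Delta_lz\|^2$ differs from $\|\Delta_lZ\|^2$ by at most $C(\sigma+l)^\theta E$. Inserting this in (8) and (9) proves (5). □

## 3 The finite length theorem

We shall use two conditions.

**(B1)** There are $\tau>0$ and a function $\Theta$ on the linear span of $K-K$ such that

$$0\le\Theta(x)\le\tau\|x\|^2,\qquad \Theta\Big(\frac{x+x'}2\Big)+\Big\|\frac{x-x'}2\Big\|^2\le\frac{\Theta(x)+\Theta(x')}2 .$$

**(B2)** $G'$ is bounded on a neighbourhood of $y^*$ in $K$.

**Proposition 3.1**

*i) If $G$ is differentiable and strongly convex on an open convex set containing $K$, then (B1) and (B2) hold.*

*ii) (B1) also holds if $X$ is a Hilbert space, or if EP is a GVI with $F$ Lipschitz continuous.*

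**Proof.** i) $G$ is the supremum of its tangent affine functions. It is therefore l.s.c., hence locally Lipschitz on the open set, and (B2) follows.

Choose $r>0$ such that $G_0(x):=\frac12(G(x)+G(-x))-G(0)$ is Lipschitz for $\|x\|\le r$. The set $\mathcal B:=\{x:\|x\|\le r,\ G_0(x)\le br^2/8\}$ lies in the ball of radius $r/2$ and is the unit ball of an equivalent norm $|\cdot|$. By strong convexity, if $x,x'\in\mathcal B$, then $\mathcal B$ contains a ball about $(x+x')/2$ of radius proportional to $\|x-x'\|^2$. So $|\cdot|$ has a modulus of convexity of power type 2. For such a norm there is $\eta>0$ with $|x+w|^2+|x-w|^2\ge2|x|^2+\eta|w|^2$ for all $x,w$ (see [3]). Take for $\Theta$ a multiple of $|\cdot|^2$.

ii) In a Hilbert space take $\Theta=\|\cdot\|^2$. For a GVI, let $P\subset K$ be a polytope and $V:=\operatorname{span}(P-P)$. By Rademacher's theorem, $x\mapsto F(x)|_V$ is differentiable at some relative interior point of $P$. The derivative defines a quadratic form $q$ on $V$ with $a\|\cdot\|^2\le q\le L\|\cdot\|^2$. A pointwise cluster point of these forms, as $P$ increases, satisfies the same bounds and the parallelogram identity on the span of $K-K$. Dividing it by $a$ gives $\Theta$. □

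Consider the dyadic averages $A_j:=2^{-j}\sum_{0\le m<2^j}S^m$, which satisfy $A_{j+1}=\frac12(\mathrm{Id}+S^{2^j})A_j$, and put

$$g_j(w):=\|A_jw-A_{j+1}w\|=\tfrac12\|\Delta_{2^j}A_jw\|,\qquad g_j:=g_j(Y).$$

Let (B1) hold and let $w\in\ell^2(\mathbb Z;X)$ take its values in the span of $K-K$. Then $g_j(w)^2\le\sum_k\Theta((A_jw)_k)-\sum_k\Theta((A_{j+1}w)_k)$, whence

$$\sum_{j\ge0}g_j(w)^2\le\tau\|w\|^2. \tag{10}$$

The quantity that we want to estimate is $g_0$, because

$$\sum_{k\ge T}\|y^{k+1}-y^k\|^2\le4g_0^2. \tag{11}$$

**Lemma 3.1** *Assume (B1). There is $C_1$, depending only on $a,\alpha,\beta,\tau$, such that*

$$\sum_{j<p}g_j^2\le C_1\sum_{j\ge p}2^{p-j}g_j^2+C4^pE,\quad\forall p\ge1. \tag{12}$$

**Proof.** Let $s:=1+34C_0$, $\sigma:=s2^p$, $Z:=J_\sigma Y$ and $e:=\|Y-Z\|$. Since $Y-Z=\sigma\Delta_1Z$, we have

$$\|\Delta_lZ\|\le le/\sigma,\qquad\|Z-A_pZ\|\le e/s. \tag{13}$$

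The operator $J_\sigma$ has norm at most one and commutes with $S$. Hence, for $j\ge p$,

$$\|\Delta_{2^j}Z\|\le\frac{2e}s+\|\Delta_{2^j}A_jY\|+2\|A_pY-A_jY\|\le\frac{2e}s+2\sum_{n=p}^jg_n .$$

Young's convolution inequality, with the kernel $(2^{-m/2})_{m\ge0}$, gives

$$\sum_{j\ge p}2^{-j}\Big(\sum_{n=p}^jg_n\Big)^2\le12\sum_{n\ge p}2^{-n}g_n^2 .$$

Using these bounds in (5), together with (13) for the terms $j<p$, we get

$$e^2\le\frac{17C_0}s\,e^2+96\,C_0s\sum_{j\ge p}2^{p-j}g_j^2+C4^pE .$$

The first term on the right is at most $e^2/2$ and can be absorbed. On the other hand, by (10) and (13),

$$\sum_{j<p}g_j^2\le2\sum_{j<p}g_j(Y-Z)^2+2\sum_{j<p}g_j(Z)^2\le(2\tau+1)e^2 .$$

The last two inequalities give (12). □

**Theorem 3.1** *Assume (A1)–(A3) and (B1). There is $\delta>0$, depending only on $a,\alpha,\beta,\tau$, such that, for every starting point and every $T\ge1$,*

$$\sum_{k\ge T}\|y^{k+1}-y^k\|^2\le C\,D(y^*,y^0)\,T^{-\delta}. \tag{14}$$

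**Proof.** Take $\theta=1/2$. By (3) and (10), the left side of (12) is at most $C\Lambda$. So the last term of (12) may be replaced by $C\Lambda\min\{1,4^pT^{-1/2}\}$.

Choose $\lambda=2^{-4\delta}\in[3/4,1)$ with $\lambda/(1-\lambda)\ge3C_1+1$. Multiply (12) by $\lambda^p$ and sum over $p\ge1$. Since $\sum_{p\le j}(2\lambda)^{p-j}\le3$, we obtain

$$\frac\lambda{1-\lambda}\sum_j\lambda^jg_j^2\le3C_1\sum_j\lambda^jg_j^2+C\Lambda\sum_{p\ge1}\lambda^p\min\{1,4^pT^{-1/2}\}.$$

Splitting the last sum at $2^p=T^{1/4}$ shows that it is at most $CT^{-\delta}$. Hence $g_0^2\le C\Lambda T^{-\delta}$, and (11) concludes the proof. □

**Corollary 3.1** *Assume (A1)–(A3), (B1) and (B2). Then the path $\{y^k\}$ has finite length. More precisely, if $\delta>0$ is any exponent for which (14) holds, then*

$$\sum_{k\ge T}\|y^{k+1}-y^k\|=O(T^{-\delta/2}),$$

*and Algorithm 1.1 stops within $O(\mu^{-2/(2+\delta)})$ iterations as $\mu\to0$.*

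**Proof.** Since $y^k\to0$, (B2) gives $M>0$ such that $\|G'(y^k)-G'(0)\|\le M$ for all $k$. Thus

$$\Lambda_k:=D(0,y^k)\le\langle G'(y^k)-G'(0),y^k\rangle\le M\|y^k\| .$$

By (2), $\Lambda_{k+1}\le\Lambda_k-c\Lambda_k^2/M^2$, whence $\Lambda_k\le CM^2/k$ (this step is as in [2]). Applying (14) to the sequence started at $y^T$, we find

$$\sum_{k\ge2T}\|y^{k+1}-y^k\|^2\le CM^2T^{-1-\delta}.$$

By the Cauchy–Schwarz inequality, the steps with $2T\le k<4T$ have total length at most $CMT^{-\delta/2}$. Summing over dyadic blocks gives the first assertion. One of these $2T$ steps has length at most $CMT^{-1-\delta/2}$, which gives the second. □

## 4 The exact exponent for variational inequalities

In this section $X$ is a Hilbert space and EP is a GVI. The operator $F$ is strongly monotone with modulus $a$ and Lipschitz continuous with constant $L>a$. The function $G$ is differentiable and strongly convex on $K$ with modulus $b$, and the step lies in Cohen's range

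$$0<\epsilon<2ab/L^2 .$$

Then (A1)–(A3) hold with $\alpha=b/(2\epsilon)$ and $\beta=L^2/(4\alpha)$, and (B1) holds with $\tau=1$. We put $Q:=\sqrt{L^2-a^2}$, so that

$$a=L\sin(\gamma\pi/2),\qquad Q=L\cos(\gamma\pi/2),\qquad0<\gamma<1 .$$

We shall test (1) against a truncated fractional derivative of order $\gamma$. The next lemma describes its symbol.

**Lemma 4.1** *For $w\in\mathbb C$ with $\operatorname{Re}w\ge0$, let*

$$\Psi(w):=\gamma\int_1^\infty\frac{tw}{1+tw}\,t^{-1-\gamma}\,dt .$$

*Then $a\operatorname{Re}\Psi(w)-Q|\operatorname{Im}\Psi(w)|\ge c\min\{1,|w|\}$.*

**Proof.** By conjugation we may take $w=re^{i\varphi}$ with $r>0$ and $0\le\varphi\le\pi/2$. Then $\operatorname{Im}\Psi(w)\ge0$, and the left side equals $\gamma r^\gamma I(r,\varphi)$, where

$$I(r,\varphi):=\int_r^\infty\frac{at+a\cos\varphi-Q\sin\varphi}{|1+te^{i\varphi}|^2}\,t^{-\gamma}\,dt .$$

The function $I$ is continuous on $[0,\infty)\times[0,\pi/2]$. The classical formula $\int_0^\infty\frac{tw}{1+tw}t^{-1-\gamma}dt=\pi w^\gamma/\sin\pi\gamma$ gives

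$$I(0,\varphi)=\frac{\pi L}{\sin\pi\gamma}\,\sin\big(\gamma(\tfrac\pi2-\varphi)\big)\ge0 .$$

The integrand changes sign at most once, from negative to positive. Hence $I>0$ except at the point $(0,\pi/2)$.

Near that point the integrand is at most $-ct^{-\gamma}$, so $I(r,\varphi)\ge cr^{1-\gamma}$. For large $t$ the integrand is at least $ct^{-1-\gamma}$, so $I(r,\varphi)\ge cr^{-\gamma}$ for large $r$. On the remaining compact region $I\ge c$. These three bounds prove the lemma. □

**Theorem 4.1** *Under the assumptions of this section, (14) holds with*

$$\delta=\gamma=\frac2\pi\arcsin\frac aL$$

*and with $C$ depending only on $a,b,L,\epsilon$. If (B2) holds as well, then*

$$\sum_{k\ge T}\|y^{k+1}-y^k\|=O\big(T^{-\frac1\pi\arcsin(a/L)}\big),$$

*and Algorithm 1.1 stops within $O(\mu^{-2/(2+\gamma)})$ iterations.*

**Proof.** By (11) and Corollary 3.1, it is enough to show that $g_0^2\le CE$ with $\theta=\gamma$. Let $\sigma=2^n$, where $n\ge1$ will be fixed at the end, and define

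$$\mathcal K=\sum_{m\ge0}\kappa_mS^m:=\gamma\int_1^\infty J_{\sigma t}\,t^{-1-\gamma}\,dt .$$

The coefficients $\kappa_m$ are positive, decreasing and have sum one. By Jensen's inequality,

$$\sum_m\kappa_m\min\Big\{1,\frac{m+1}T\Big\}\le\gamma\int_1^\infty\min\Big\{1,\frac{2\sigma t}T\Big\}t^{-1-\gamma}dt\le C_\sigma T^{-\gamma}. \tag{15}$$

Put $u_k:=F(y_k)-F(0)$, $U:=\chi u$ and $W:=U-aY$. We estimate $\langle U,Y-\mathcal KY\rangle$ from both sides.

*Step 1: the upper bound.* For $j\ge1$ and $m\ge0$, (1) with $x=y_j$ and $k=j+m$ gives

$$\epsilon\big[\langle u_{j+m},y_{j+m+1}-y_j\rangle+h(y_{j+m+1})-h(y_j)\big]\le D(y_j,y_{j+m})-D(y_j,y_{j+m+1}).$$

Multiply by $\kappa_m$ and sum over $m$. The partial sums on the right are nonpositive, since $\kappa_m$ decreases, $D\ge0$ and $D(y_j,y_j)=0$. Now multiply by $\chi_j^2$ and sum over $j$. For fixed $m$, by (3) and (4), the sum of the brackets with weights $\chi_j^2$ differs from $\langle U,S^{-1}Y-S^mY\rangle$ by at most $C\Lambda\min\{1,(m+1)/T\}$. In view of (15),

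$$\langle U,Y-\mathcal KY\rangle\le\langle U,Y-S^{-1}Y\rangle+C_\sigma E. \tag{16}$$

*Step 2: the lower bound.* The operator $F-a\,\mathrm{Id}$ is monotone and Lipschitz continuous with constant $Q$. Together with (3) and (4), this gives

$$\langle\Delta_mW,\Delta_mY\rangle\ge-C\Lambda\min\{1,m/T\},\qquad \|\Delta_mW\|^2\le Q^2\|\Delta_mY\|^2+C\Lambda\min\{1,m/T\}. \tag{17}$$

Pass to the Fourier series $\hat Y(\omega)=\sum_kY_ke^{-ik\omega}$, with values in the complexification of $X$. Integrals are taken over $(-\pi,\pi)$ with respect to $d\omega/2\pi$. The symbol of $\mathrm{Id}-\mathcal K$ is

$$\Psi(\sigma(1-e^{-i\omega}))=:R(\omega)+iV(\omega),\qquad R(\omega)=\tfrac12\sum_m\kappa_m|1-e^{-im\omega}|^2 .$$

Summing (17) with the weights $\kappa_m/2$ and using Parseval's identity, we get

$$\int R\operatorname{Re}\langle\hat W,\hat Y\rangle\ge-C_\sigma E,\qquad\int R\|\hat W\|^2\le Q^2\int R\|\hat Y\|^2+C_\sigma E. \tag{18}$$

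Define

$$\varrho:=\min\{1,\sigma|\omega|\},\qquad P:=\|\hat Y\|^2+Q^{-2}\|\hat W\|^2,\qquad\mathcal P:=\int\varrho P .$$

Since $|1-e^{-i\omega}|\ge2|\omega|/\pi$, Lemma 4.1 gives $Q|V|\le aR-c\varrho$. Thus

$$|V|\,\|\hat W\|\,\|\hat Y\|\le\tfrac12Q|V|P\le\tfrac12(aR-c\varrho)P .$$

Combining this with (18),

$$\langle U,Y-\mathcal KY\rangle\ge a\int R\|\hat Y\|^2+\int R\operatorname{Re}\langle\hat W,\hat Y\rangle-\int|V|\,\|\hat W\|\,\|\hat Y\|\ge c\,\mathcal P-C_\sigma E. \tag{19}$$

*Step 3: absorption.* We have $\|\hat U\|\le L\sqrt P$ and $\int\omega^2\|\hat Y\|^2\le\pi^2g_0^2$. Splitting the integral at $|\omega|=1/\sigma$,

$$\langle U,Y-S^{-1}Y\rangle\le\int|\omega|\,\|\hat U\|\,\|\hat Y\|\le L2^{-n}\mathcal P+\pi Lg_0\sqrt{\mathcal P}. \tag{20}$$

To estimate $g_0$, sum (12) over $p=1,\dots,n$:

$$ng_0^2\le2C_1\sum_j\min\{1,2^{n-j}\}\,g_j^2+C_\sigma E .$$

The symbol of $A_j-A_{j+1}$ has modulus at most $\pi\min\{x_j,1/x_j\}$, where $x_j:=2^j|\omega|$. Moreover

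$$\sum_j\min\{x_j^2,x_j^{-2}\}\le C,\qquad\sum_j2^{n-j}\min\{x_j^2,x_j^{-2}\}=\sigma|\omega|\sum_j\min\{x_j,x_j^{-3}\}\le C\sigma|\omega| .$$

Therefore $ng_0^2\le C\mathcal P+C_\sigma E$. With (16), (19) and (20), this yields

$$c\,\mathcal P\le(L2^{-n}+Cn^{-1/2})\,\mathcal P+C_\sigma\sqrt{\mathcal PE}+C_\sigma E .$$

Here $c$ and $C$ do not depend on $n$. Fixing $n$ large, we conclude that $\mathcal P\le CE$. Finally $g_0^2\le\mathcal P$, because $|1-e^{-i\omega}|^2\le4\varrho$. □

We now prove that $\gamma$ cannot be increased. Complex Hilbert spaces are regarded as real ones, and we take

$$K=X,\qquad\phi=0,\qquad F(x)=Bx,\qquad B:=a-iQ .$$

This operator has monotonicity modulus $a$ and Lipschitz constant $L$, and $y^*=0$.

**Proposition 4.1** *For every $N\ge1$ there are $y^0\in X=\mathbb C^{N+1}$ and a function $G=\frac b2\|\cdot\|^2+H$, with $H$ convex, smooth and $\|H'\|\le CN^{1+\gamma/2}$, such that*

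$$D(0,y^0)\le CN^{1+\gamma},\qquad\|y^k\|\ge cN^{\gamma/2},\qquad\|y^{k+1}-y^k\|\ge c\qquad(0\le k<N).$$

**Proof.** We choose the path first and then fit $G$ to it.

*Step 1: the path.* Let $\omega_1:=Q/(2LN)$. Let $\nu$ be the measure with density $\omega^{-1-\gamma}e^{-\omega}$ on $(\omega_1,\infty)$, plus an atom of mass $\frac{2L}{Q(1-\gamma)}\omega_1^{-\gamma}$ at $\omega_1$. Its total mass lies between $cN^\gamma$ and $CN^\gamma$, and its first two moments are at most $C$. Hence the curve $x(t):=(\omega\mapsto e^{it\omega})$ in $L^2(\nu)$ satisfies

$$cN^\gamma\le\|x(t)\|^2\le CN^\gamma,\qquad\|x(s+t)-x(s)\|^2\le C\min\{|t|,t^2\}. \tag{21}$$

The function

$$v(t):=\langle Bx(s+t),x(s)-x(s+t)\rangle=\int\operatorname{Re}[B(e^{it\omega}-1)]\,d\nu$$

does not depend on $s$, and $v'(t)=\int\omega\operatorname{Re}[iBe^{it\omega}]\,d\nu$. For $|t|\le N$ we have $\operatorname{Re}[iBe^{it\omega_1}]\ge Q/2$. So the atom contributes at least $L\int_0^{\omega_1}\omega^{-\gamma}d\omega$ to $v'(t)$, which makes up for the missing frequencies below $\omega_1$. Since $iB=Le^{i\gamma\pi/2}$,

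$$v'(t)\ge\int_0^\infty\omega^{-\gamma}e^{-\omega}\operatorname{Re}[iBe^{it\omega}]\,d\omega=L\,\Gamma(1-\gamma)\operatorname{Re}\big[e^{i\gamma\pi/2}(1-it)^{\gamma-1}\big].$$

The last bracket has argument $\gamma\pi/2+(1-\gamma)\arctan t\in(-\pi/2,\pi/2)$. Therefore $v$ is increasing on $[-N,N]$, with $v(0)=0$ and $|v(t)|\ge c\min\{1,|t|\}$ there.

Put $y^k:=x(k/\sigma)$ for $0\le k\le N$, where $\sigma\ge1$ is chosen below. We identify the complex span of these points with a subspace of $\mathbb C^{N+1}$.

*Step 2: tangent functions.* Define affine functions by $\ell_0:=0$ and $\ell_{j+1}:=\ell_j-e_j$, where

$$e_j(x):=\epsilon\big\langle By^j,\ x-\tfrac12(y^j+y^{j+1})\big\rangle .$$

Then $e_j(y^n)=\epsilon[v((j-n)/\sigma)-\frac12v(-1/\sigma)]$. By the properties of $v$,

$$e_j(y^n)\ge c\min\Big\{1,\frac{j-n+1}\sigma\Big\}\quad(j\ge n),\qquad-e_j(y^n)\ge c\min\Big\{1,\frac{n-j}\sigma\Big\}\quad(j<n).$$

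Consequently, for $k\ne n$ and $t:=|k-n|/\sigma$,

$$\ell_n(y^n)-\ell_k(y^n)\ge c\sum_{m=1}^{|k-n|}\min\{1,m/\sigma\}\ge\frac{c\sigma}2\min\{t,t^2\}.$$

By (21) we can fix $\sigma$, independently of $N$, so that

$$\ell_n(y^n)>\ell_k(y^n)+\frac b2\|y^n-y^k\|^2,\quad\forall k\ne n. \tag{22}$$

*Step 3: the auxiliary function.* Let $\max_\eta$ be the convolution of $\max:\mathbb R^{N+1}\to\mathbb R$ with an even smooth probability density supported in $[-\eta,\eta]^{N+1}$. It is smooth and convex, and its gradient lies in the unit simplex. It equals the largest coordinate whenever that coordinate exceeds all the others by more than $2\eta$. Put

$$H(x):=\max\nolimits_\eta\Big(\ell_k(x)-b\langle y^k,x\rangle+\frac b2\|y^k\|^2\Big)_{0\le k\le N}.$$

For small $\eta$, (22) shows that $G=\ell_k+\frac b2\|\cdot-y^k\|^2$ near $y^k$. Thus $G'(y^{k+1})=G'(y^k)-\epsilon By^k$, which means that $y^0,\dots,y^N$ are the iterates of the algorithm.

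By (21), $\|H'\|\le\max_k\|\ell_k'-by^k\|\le CN^{1+\gamma/2}$, and so

$$D(0,y^0)\le\langle G'(y^0)-G'(0),y^0\rangle\le CN^{1+\gamma}.$$

The lower bound on $\|y^k\|$ is contained in (21). Finally,

$$\|y^{k+1}-y^k\|^2\ge\int_1^2|e^{i\omega/\sigma}-1|^2\,\omega^{-1-\gamma}e^{-\omega}\,d\omega\ge c .$$

□

Taking $N=2T$ in this proposition, we see that the bound (14) with $\delta=\gamma$ is attained up to a constant factor for every $T$. The next theorem gives one problem which is nearly extremal at all times.

**Theorem 4.2** *Let $0<a<L$, $b>0$ and $0<\epsilon<2ab/L^2$, and let $F(x)=Bx$ on $K=X=\ell^2(\mathbb N;\mathbb C)$. There are a starting point and a $C^1$ function $G$, strongly convex with modulus $b$ and with $G'$ bounded on bounded sets, such that*

$$\|y^{k+1}-y^k\|\ge\frac c{k^{1+\gamma/2}\log k},\qquad\|y^k-y^*\|\ge\frac c{k\log k},\qquad\forall k\ge2 .$$

*In particular, the exponents of Theorem 4.1 are optimal, and $\sum_k\|y^k-y^*\|=\infty$.*

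**Proof.** For $j\ge1$, let $X_j$, $H_j$ and $y_j^k$ be given by Proposition 4.1 with $N=2^j$, and put $s_j:=j^{-1}2^{-j(1+\gamma/2)}$. On the Hilbert sum $X=\bigoplus_jX_j$ define

$$G(x):=\frac b2\|x\|^2+\sum_js_j^2\,[H_j(x_j/s_j)-H_j(0)].$$

The gradient of the $j$-th term lies in $X_j$ and has norm at most $C/j$. So the series of gradients converges uniformly, $G$ is $C^1$ and strongly convex with modulus $b$, and $G'-b\,\mathrm{Id}$ is bounded.

Start from $y^0:=(s_jy_j^0)_j$, which belongs to $X$ by (21). The equation $G'(y^{k+1})=G'(y^k)-\epsilon By^k$ splits into its components, so the $j$-th component of $y^k$ is $s_jy_j^k$. For $2^{j-1}\le k<2^j$ this gives

$$\|y^{k+1}-y^k\|\ge cs_j,\qquad\|y^k\|\ge cs_j2^{j\gamma/2},$$

which are the stated bounds. □

**Remark 4.1** For optimization problems the exponent does not depend on $L/a$. Suppose that $F=\psi'$, and let $r_k$ be the optimality gap of $\psi+\phi$ at $y^k$. Inequality (1) with $x=y^k$ gives the usual descent estimate

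$$(b/\epsilon-L/2)\|y^{k+1}-y^k\|^2\le r_k-r_{k+1}.$$

Since $r_k\le h(y^k)+\frac L2\|y^k\|^2$, (3) implies $r_T\le C\Lambda/T$. Thus (14) holds with $\delta=1$.

## 5 Concluding remarks

Under (B1) and (B2), the auxiliary problem principle produces a path of finite length, although no objective function is available and $G'$ may have an arbitrarily poor modulus of continuity. For variational inequalities in Hilbert spaces we have found the optimal exponents of the remaining length and of the stopping time. They are the same for every step in Cohen's range.

Three questions are not settled here. The exponent $\delta$ obtained for a general bifunction is not claimed to be optimal. The examples of Section 4 need unbounded dimension, so a better exponent may hold in a fixed $\mathbb R^n$. Finally, we do not know whether (B1) can be removed from Theorem 3.1.
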